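# Generalized Nash Equilibrium Learning over Unbalanced Networks without Multiplier Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual algorithms for games on unbalanced digraphs divide each player's multiplier by a push-sum weight, so that all players face the same price. This paper determines what is lost when that division is omitted. In online stochastic aggregative games, the worst-case maximum of regret and constraint violation under the best constant parameters has exact order
$$\min\{T,\ \sqrt{T(1+V)},\ T^{3/4}(1+P)^{1/4}\},$$
where $V$ is the variation of the network's imbalance and $P$ is the variation of the coupled constraints. The upper bound holds with high probability, and the lower bound holds without noise. Thus the division is needed for no-regret learning exactly when both variations are linear in $T$. In time-invariant games, the network selects a normalized equilibrium in the sense of Rosen. A sharp threshold on the imbalance separates almost sure convergence in all strongly monotone games of a given condition number from almost sure nonconvergence in one of them.

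## I. INTRODUCTION

When selfish players share limited resources, distributed methods for finding a generalized Nash equilibrium (GNE) usually give each player a copy of a Lagrange multiplier and mix the copies over a network. Online versions, in which costs and constraints are revealed after each decision, are judged by regret and accumulated constraint violation [2], [3]. On unbalanced digraphs the mixing matrices are only column-stochastic. The standard remedy is push-sum [4], [5], which was combined with online primal-dual updates in [6]. Du and Meng [1] brought this design to online stochastic aggregative games. They state high probability bounds close to $T^{1/2}$ for regret and $T^{3/4}$ for violation, as well as almost sure convergence to the variational GNE (vGNE).

In Remark 1 of [1], the multipliers are divided by the push-sum weights because the copies would otherwise disagree. However, neither the definition of a GNE nor that of regret requires agreement. Moreover, column-stochastic mixing preserves the sum of the copies, so this sum responds to the true constraint in any case. In distributed optimization, uncorrected imbalance leads to the minimizer of a wrongly weighted objective [7]. In a game, it should lead to proportional multipliers, which define a legitimate equilibrium [8]. This raises a question: *what do the players learn, and how fast, if they use their multipliers without normalizing them?*

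To our knowledge, this question has not been studied. The closest works are as follows. Division by small weights is identified in [9] as the main obstacle to analyzing push-sum optimization on random graphs. Convergence of explicit primal-dual updates to a vGNE is proved in [12]. In [13], non-variational equilibria are reached under linear equality constraints without exchanging multipliers, and the limit depends on the initialization. For a single learner, dual regularization goes back to [10], and $\sqrt T$ bounds under a common Slater point are obtained by a drift argument in [11]. We use both ideas. The new difficulty is that each player's price carries its own time-varying factor, so the primal and dual terms no longer cancel.

The contributions are as follows.

i) The unnormalized algorithm attains the rate in the abstract with high probability. In particular, it attains $\sqrt T$ on every fixed digraph with arbitrary constraints, and $T^{3/4}$ under arbitrary switching with fixed constraints. In the latter case, dual regularization takes over the role of push-sum.

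ii) A matching lower bound is proved for all $T,V,P$ and all constant choices of the algorithm's three parameters.

iii) For time-invariant games, the selected equilibrium is identified, and the largest imbalance that guarantees convergence is determined.

Section II formulates the problem, Section III presents the results, Section IV gives an example, and Section V concludes. The proofs are in the Appendix and use no result of [1].

*Notations:* $[N]=\{1,\dots,N\}$, $\|\cdot\|$ is the Euclidean norm, $\Pi_X$ is the projection onto $X$, and $[\cdot]_+$ is the entrywise positive part. The $k$-th entry of a vector $v$ is $v^k$. Unless stated otherwise, $C$ denotes constants that depend only on $N$, the dimensions, and the constants in the assumptions.

## II. PRELIMINARIES

### A. Graph Theory

At time $t\ge1$ the players communicate through a deterministic nonnegative matrix $W_t=[w_{ij,t}]$, where $w_{ij,t}>0$ means that $i$ hears $j$.

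**Assumption 1.** Each $W_t$ is column-stochastic with positive diagonal, and its positive entries are at least $\underline w>0$. The union of any $U$ consecutive graphs is strongly connected.

The push-sum weights and their variation are
$$z_1=\mathbf 1,\qquad z_{t+1}=W_tz_t,\qquad V_T:=\sum_{t=1}^T\|z_{t+1}-z_t\|_1. \tag{1}$$
Doubly stochastic networks have $V_T=0$. If $W_t$ changes $K$ times, then $V_T\le C(1+K)$; see Appendix A.

### B. Problem Formulation

Player $i$ chooses $x_{i,t}\in X_i$ and pays $f_{i,t}(x_{i,t},\sigma(x_t))$, where $\sigma(x)=\frac1N\sum_i\psi_i(x_i)$. Let $X=\prod_iX_i$. The coupled constraint is $g_t(x):=\sum_ig_{i,t}(x_i)\le\mathbf 0$ in $\mathbb R^m$. All functions are differentiable, and
$$p_{i,t}(x_i,y):=\nabla_1f_{i,t}(x_i,y)+\tfrac1N\nabla\psi_i(x_i)\nabla_2f_{i,t}(x_i,y)$$
is player $i$'s gradient when $y=\sigma(x)$.

**Assumption 2.** There are $B,\rho>0$ such that, for all $i$ and $t$:

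i) $X_i$ is convex and compact, and $f_{i,t}(x_i,\sigma(x))$ and the entries of $g_{i,t}$ are convex in $x_i$.

ii) On $X_i$, the norms of $x_i$, $\psi_i$, $\nabla\psi_i$, $g_{i,t}$ and $\nabla g_{i,t}$ are at most $B$. The maps $\nabla g_{i,t}$ and $p_{i,t}(x_i,\cdot)$ are $B$-Lipschitz.

iii) Some $x^\circ\in X$, independent of $t$, satisfies $g_t(x^\circ)\le-\rho\mathbf 1$.

**Assumption 3.** A query at $(x_i,y)$ returns a vector $q_{i,t}$ with $\|q_{i,t}\|\le B$ whose conditional mean given the past is $p_{i,t}(x_i,y)$.

Relative to [1], we add the smoothness of $g_{i,t}$ and require the Slater point to be common to all rounds. The performance metrics are those of [1]:
$$\mathcal R_i(T):=\sup_{u\in\mathcal U_i}\sum_{t=1}^T\big[f_{i,t}(x_{i,t},\sigma(x_t))-f_{i,t}(u,\sigma(u,x_{-i,t}))\big], \tag{2}$$
$$\mathcal R_g(T):=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|. \tag{3}$$
Here $\mathcal U_i=\{u\in X_i: g_t(u,x_{-i,t})\le\mathbf 0\ \forall t\le T\}$. We do not assume that $\mathcal U_i$ is nonempty, and we set $\sup\emptyset=-\infty$. The variation of the constraints is
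$$P_T:=\sum_{t=1}^{T-1}v_t,\qquad v_t:=\max_{x\in X}\|g_{t+1}(x)-g_t(x)\|.$$
The variation of the costs is unrestricted.

## III. MAIN RESULTS

**Algorithm 1 (Primal-dual learning with unnormalized multipliers).** Choose $\alpha_t,\gamma_t\in(0,1]$ and $\beta\in[0,1]$. Start from any $x_{i,1}\in X_i$, with $\mu_{i,1}=\mathbf 0$ and $\sigma_{i,1}=\psi_i(x_{i,1})$. At time $t$, player $i$ updates $z_{i,t+1}$ by (1), forms
$$\hat\mu_{i,t}=\sum_jw_{ij,t}\mu_{j,t},\qquad \hat\sigma_{i,t}=\sum_jw_{ij,t}\sigma_{j,t},$$
queries $q_{i,t}$ at $(x_{i,t},\hat\sigma_{i,t}/z_{i,t+1})$, and sets
$$\begin{aligned}
x_{i,t+1}&=\Pi_{X_i}\big[x_{i,t}-\alpha_t\big(q_{i,t}+\nabla g_{i,t}(x_{i,t})\hat\mu_{i,t}\big)\big],\\
\mu_{i,t+1}&=\big[\hat\mu_{i,t}+\gamma_t\big(g_{i,t}(x_{i,t})-\beta\hat\mu_{i,t}\big)\big]_+,\\
\sigma_{i,t+1}&=\hat\sigma_{i,t}+\psi_i(x_{i,t+1})-\psi_i(x_{i,t}).
\end{aligned}\tag{4}$$

**Remark 1.** The iteration of [1] has $\hat\mu_{i,t}/z_{i,t+1}$ in the first line of (4) and is otherwise the same. We keep the division in the estimate of the aggregate, since the gradient would otherwise be sampled at the wrong point. If the aggregate is observed, as a published market price is, then Algorithm 1 needs no push-sum weights at all.

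Define
$$\zeta_{i,t}:=z_{i,t+1},\quad \lambda_t:=\frac1N\sum_i\mu_{i,t},\quad h_t:=\frac{g_t(x_t)}N,\quad e_t:=\max_i\Big\|\frac{\hat\sigma_{i,t}}{\zeta_{i,t}}-\sigma(x_t)\Big\|.$$
In the next three lemmas, Assumptions 1–3 hold, $\beta\le1/2$, and the stepsizes are either constant or $\alpha_t=\gamma_t=t^{-a}$ with $0<a\le1$. The first lemma shows that player $i$ effectively faces the price $\zeta_{i,t}\lambda_t$.

**Lemma 1.** There are constants $r,C_0>0$ and $\vartheta\in(0,1)$ such that $r\le\zeta_{i,t}\le N$, $\beta\|\lambda_t\|\le B$, and
$$\|\lambda_{t+1}-\lambda_t\|+\|\hat\mu_{i,t}-\zeta_{i,t}\lambda_t\|\le C\gamma_t,\qquad \|x_{t+1}-x_t\|\le C\alpha_t(1+\|\lambda_t\|), \tag{5}$$
$$e_t\le C\vartheta^t+C\sum_{s<t}\vartheta^{t-s}\|x_{s+1}-x_s\|, \tag{6}$$
$$\lambda_{t+1}=(1-\gamma_t\beta)\lambda_t+\gamma_th_t+\nu_t. \tag{7}$$
Here $0\le\nu_t^k\le B\gamma_t$, and $\nu_t^k>0$ implies $\max\{\lambda_t^k,\lambda_{t+1}^k\}\le C_0\gamma_t$.

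*Proof.* See Appendix A. ∎

**Lemma 2.** For all $u\in X_i$ and $\mu\ge\mathbf 0$,
$$\begin{aligned}\frac{\|x_{i,t+1}-u\|^2-\|x_{i,t}-u\|^2}{2\alpha_t}\le{}&-\langle q_{i,t},x_{i,t}-u\rangle-\zeta_{i,t}\lambda_t^\top\big(g_{i,t}(x_{i,t})-g_{i,t}(u)\big)\\&+C\gamma_t+C\alpha_t(1+\|\lambda_t\|^2),\end{aligned} \tag{8}$$
$$N\,\frac{\|\lambda_{t+1}-\mu\|^2-\|\lambda_t-\mu\|^2}{2\gamma_t}\le(\lambda_t-\mu)^\top\big(g_t(x_t)-N\beta\lambda_t\big)+C\gamma_t. \tag{9}$$

*Proof.* See Appendix B. ∎

**Lemma 3.** Let the stepsizes be constant and let $H:=\sum_{t\le T}\|\lambda_t\|^2$. For $\delta\in(0,1)$, with probability at least $1-\delta$, every player satisfies
$$\mathcal R_i(T)\le-\sum_{t=1}^T\zeta_{i,t}\lambda_t^\top g_t(x_t)+C\Big(\frac1\alpha+\gamma T+\alpha(T+H)+\sqrt{T\ln\tfrac2\delta}\Big). \tag{10}$$
On every sample path,
$$\mathcal R_g(T)\le N\|\lambda_{T+1}\|/\gamma+N\beta\sqrt{TH}. \tag{11}$$

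*Proof.* See Appendix C. ∎

We can now state the online results. For $V,P\ge0$, put
$$\mathcal E(T,V,P):=\min\big\{T/2,\ \sqrt{T(1+V)},\ T^{3/4}(1+P)^{1/4}\big\}. \tag{12}$$

**Theorem 1.** Let Assumptions 1–3 hold with $V_T\le V$ and $P_T\le P$. Set $\beta=\gamma=\varepsilon:=\mathcal E/T$. Set $\alpha=c\varepsilon$ if the second term attains the minimum in (12), and $\alpha=c\varepsilon^3$ otherwise, where $c>0$ is a sufficiently small constant. Then $\mathcal R_g(T)\le C\mathcal E$ on every sample path, and with probability at least $1-\delta$,
$$\max_i\mathcal R_i(T)\le C\mathcal E+C\sqrt{T\ln(2/\delta)}.$$

*Proof.* See Appendix D. ∎

**Theorem 2.** There is an absolute constant $c_*>0$ with the following property. For all $T\ge2$, all $V,P\ge0$, and all constant $\alpha,\gamma\in(0,1]$ and $\beta\in[0,1]$, there are a network, a noiseless game and an initial decision with $V_T\le V$ and $P_T\le P$ for which
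$$\max\{\mathcal R_1(T),\mathcal R_g(T)\}\ge c_*\,\mathcal E(T,V,P).$$
The instance satisfies Assumptions 1–3 with $N=2$, $m=U=1$, $\underline w=1/4$, $B=4$ and $\rho=1/10$.

*Proof.* See Appendix E. ∎

**Corollary 1.** Given budgets $V=V(T)$ and $P=P(T)$, Algorithm 1 can be tuned with constant parameters to have sublinear worst-case regret and violation if and only if $\min\{V,P\}=o(T)$. The optimal order is $\sqrt T$ for bounded $V$ with arbitrary constraints. It is $T^{3/4}$ for fixed constraints with arbitrary switching.

*Proof.* Combine Theorems 1 and 2. ∎

**Remark 2.** For the normalized iteration of [1], inequality (8) holds with $\zeta_{i,t}$ replaced by $1$. The first case of Appendix D then gives $\sqrt T$ regret and violation for all $V$ and $P$, as [11] would lead one to expect. The cost of omitting the division is therefore the gap between $\mathcal E$ and $\sqrt T$. Theorem 2 concerns Algorithm 1, not all learning algorithms.

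**Remark 3.** The two tunings work for different reasons. With $\alpha\asymp\gamma$, the sum in (10) telescopes up to the variation of the weights. With $\alpha\asymp\gamma^3$, the regularized multiplier tracks the penalty $[h_t]_+/\beta$. Each term of the sum is then nearly nonpositive, whatever its weight. In this second case the proof also gives $\sum_t\|[g_t(x_t)]_+\|\le C\mathcal E$, with no cancellation between rounds.

The networks in Theorem 2 switch in resonance with the multiplier. Networks whose imbalance averages out behave better.

**Assumption 4.** There are $\bar z\in\mathbb R^N$ and $\theta\in[0,1)$ such that $\|\sum_{s\le t}(z_{s+1}-\bar z)\|\le Ct^\theta$ for all $t$.

Fixed and periodic networks satisfy this with $\theta=0$. For a fixed network, $\bar z$ is the right Perron vector with entries summing to $N$.

**Proposition 1.** Let Assumptions 1–4 hold with $\theta=0$, and let every $g_{i,t}$ be independent of $t$. With $\beta=\gamma=1/(2\sqrt T)$ and $\alpha=c\gamma$, the conclusions of Theorem 1 hold with $\sqrt T$ in place of $\mathcal E$.

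*Proof.* See Appendix F. ∎

Finally, consider a time-invariant game whose pseudo-gradient $G(x)=\operatorname{col}\{p_i(x_i,\sigma(x))\}$ is continuous. Let $D$ be block diagonal with blocks $\bar z_i^{-1}I$. A feasible point $x^*$ is a *$\bar z$-normalized equilibrium* [8] if
$$\langle DG(x^*),u-x^*\rangle\ge0\quad\text{for all }u\in X\text{ with }g(u)\le\mathbf 0. \tag{13}$$
Such a point exists by compactness and convexity. It is a GNE in which player $i$ has multiplier $\bar z_i\lambda^*$ for a common $\lambda^*\ge\mathbf 0$. The choice $\bar z=\mathbf 1$ gives the vGNE. Define the imbalance
$$\iota:=\frac{\max_i\bar z_i-\min_i\bar z_i}{\max_i\bar z_i+\min_i\bar z_i}.$$

**Theorem 3.** Let Assumptions 1–4 hold for a time-invariant game. Take $\beta=0$ and $\alpha_t=\gamma_t=t^{-a}$ with $(1+\theta)/2<a\le1$, and let $0<\kappa\le L$.

i) Almost surely, if $x_t$ converges, then its limit is a $\bar z$-normalized equilibrium.

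ii) If $G$ is $\kappa$-strongly monotone and $L$-Lipschitz and $\iota<\kappa/L$, then this equilibrium is unique and $x_t$ converges to it almost surely.

iii) For every fixed network with $\iota>\kappa/L$, there is a game satisfying Assumptions 2 and 3, with $\kappa$-strongly monotone and $L$-Lipschitz $G$, in which $x_t$ almost surely fails to converge. It has scalar decisions, a scalar aggregate and one linear constraint.

*Proof.* See Appendix G. ∎

**Remark 4.** That $\iota<\kappa/L$ makes $DG$ monotone is an instance of Gustafson's criterion for operator products [14], and the weighted Lyapunov function follows Rosen [8]. Part iii) shows that this sufficient condition is also the true threshold for the dynamics, up to the boundary case. Its last step adapts the idea that noise drives stochastic approximation away from unstable points [15], [16].

## IV. AN ILLUSTRATIVE EXAMPLE

Three generators communicate over an undirected path with generator 1 in the middle. Each splits its messages equally among itself and its neighbors, as in [1]. Then $\bar z=(9,6,6)/7$ and $\iota=1/5$.

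Let $X_i=[0,20]$ and $f_i=\frac12x_i^2-(22-\sum_jx_j)x_i$, with the price truncated smoothly outside the range of total output. Let the shared capacity be $\sum_ix_i\le9$. Then $G_i=2x_i+\sum_jx_j-22$, so $\kappa/L=2/5>\iota$.

The vGNE is $(3,3,3)$, with common multiplier $7$. By Theorem 3, Algorithm 1 converges almost surely to the GNE $(2,3.5,3.5)$, with multipliers $(9,6,6)$. The generators are identical and the capacity is met exactly, but the best-connected generator produces least. On the same graph, every condition number $L/\kappa>5$ admits a game in which the play almost surely never settles.

## V. CONCLUSION

Normalizing the multipliers secures the $\sqrt T$ rate when both the network and the constraints change. It also selects the variational equilibrium and keeps ill-conditioned games stable. This paper has quantified each of these effects. Our tuning uses $T$, $V$ and $P$. Whether the same rates are attainable without this knowledge, and whether time-varying parameters can beat Theorem 2, remain open.

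## APPENDIX

### A. Proof of Lemma 1

We first recall the perturbed push-sum estimate of [5]. Every product of $NU$ consecutive matrices has entries at least $r:=\underline w^{NU}$. Together with the positive diagonals and $\mathbf 1^\top z_t=N$, this gives $r\le z_{i,t}\le N$.

Right multiplication by a column-stochastic matrix replaces the entries of a row by convex combinations of them. If the matrix has entries at least $r$, their range shrinks by a factor $1-r$. Hence the entries in any row of $W_t\cdots W_s$ differ by at most $C\vartheta^{t-s}$. In particular, these products contract zero-sum vectors geometrically. This proves the claims made above about piecewise constant and periodic networks.

Let $u_{t+1}=W_tu_t+b_{t+1}$ with $b_1=u_1$, and let $\bar u_t$ be the average of $u_t$ over the nodes. The number $\zeta_{i,t}/N$ is a convex combination of the entries in row $i$ of $W_t\cdots W_s$. Therefore
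$$\|[W_tu_t]_i-\zeta_{i,t}\bar u_t\|\le C\sum_{s\le t}\vartheta^{t-s}\|b_s\|. \tag{14}$$
The average of the $\sigma_{i,t}$ is $\sigma(x_t)$, so (14) gives (6).

Next, $\sum_i\|\mu_{i,t+1}\|\le(1-\gamma_t\beta)\sum_i\|\mu_{i,t}\|+\gamma_tNB$. By induction, $\beta\sum_i\|\mu_{i,t}\|\le NB$. Thus $\|\mu_{i,t+1}-\hat\mu_{i,t}\|\le C\gamma_t$, and (5) follows from (14) and (4).

Let $\nu_t$ be the average correction made by the projections $[\cdot]_+$. Then (7) holds and $0\le\nu_t^k\le B\gamma_t$. If $\nu_t^k>0$, some player has $\hat\mu_{i,t}^k\le2B\gamma_t$. By (5) and $\zeta_{i,t}\ge r$, both $\lambda_t^k$ and $\lambda_{t+1}^k$ are then at most $C_0\gamma_t$. ∎

### B. Proof of Lemma 2

For (8), use nonexpansiveness of the projection and expand the square. Convexity and $\hat\mu_{i,t}\ge\mathbf 0$ give
$$\langle\nabla g_{i,t}(x_{i,t})\hat\mu_{i,t},x_{i,t}-u\rangle\ge\hat\mu_{i,t}^\top\big(g_{i,t}(x_{i,t})-g_{i,t}(u)\big).$$
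By (5), replacing $\hat\mu_{i,t}$ with $\zeta_{i,t}\lambda_t$ costs $C\gamma_t$.

For (9), expand the square using (7). We have $\|\lambda_{t+1}-\lambda_t\|^2\le C\gamma_t^2$ and $\nu_t^\top(\lambda_t-\mu)\le\nu_t^\top\lambda_t\le C\gamma_t^2$. ∎

### C. Proof of Lemma 3

Let $\Delta_{i,t}$ be the conditional mean of $q_{i,t}$ minus $q_{i,t}$. By convexity, the $t$-th term of (2) is at most
$$\langle q_{i,t}+\Delta_{i,t},x_{i,t}-u\rangle+Ce_t.$$
For $u\in\mathcal U_i$ we have $g_{i,t}(x_{i,t})-g_{i,t}(u)\ge g_t(x_t)$. Insert this in (8) and sum over $t$. By (5) and (6), $\sum_te_t\le C+C\alpha(T+H)$.

The comparator may depend on the entire run, so we bound the noise uniformly:
$$\sup_{u\in X_i}\sum_t\langle\Delta_{i,t},x_{i,t}-u\rangle\le\sum_t\langle\Delta_{i,t},x_{i,t}\rangle+B\Big\|\sum_t\Delta_{i,t}\Big\|.$$
Azuma's inequality and a union bound over players and coordinates give (10).

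Summing (7) gives $\sum_th_t\le\lambda_{T+1}/\gamma+\beta\sum_t\lambda_t$ entrywise, which implies (11). ∎

### D. Proof of Theorem 1

Both metrics are always at most $CT$, so assume $\varepsilon<1/2$. Both tunings have $1/\alpha\le\varepsilon T/c$. By Lemma 3, it suffices to prove, on every sample path,
$$H\le CT,\qquad\|\lambda_{T+1}\|\le C\varepsilon^2T,\qquad-\sum_t\zeta_{i,t}\lambda_t^\top g_t(x_t)\le C\varepsilon T. \tag{15}$$

**Case 1: $\varepsilon^2T=1+V$ and $\alpha=c\varepsilon$.** In this case only, set $\zeta_{T+1}:=\zeta_T$. Define
$$E_t:=\sum_i\frac{\|x_{i,t}-x_i^\circ\|^2}{c\,\zeta_{i,t}}+N\|\lambda_t\|^2.$$
Take $u=x_i^\circ$ in (8), divide by $\zeta_{i,t}$, sum over $i$, and add (9) with $\mu=\mathbf 0$. For small $c$, the term $-N\beta\|\lambda_t\|^2$ absorbs $C\alpha\|\lambda_t\|^2$. Thus, for a constant $C_1$,
$$E_{t+1}-E_t\le2\varepsilon(C_1-\rho\|\lambda_t\|)+C\|\zeta_{t+1}-\zeta_t\|_1. \tag{16}$$

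Choose a constant $\Lambda$ so large that $E_t>\Lambda-C_1$ implies $\|\lambda_t\|\ge\max\{1,2C_1/\rho\}$. Let $\Lambda'=\Lambda+\rho B$ and $\mathcal B=\{t\le T:E_t>\Lambda'\}$. If $E_t\le\Lambda-C_1$, the first term on the right of (16) is at most $C_1$. Otherwise it is at most $-\varepsilon\rho\|\lambda_t\|$. Since $\varepsilon\|\lambda_t\|\le B$, in both cases
$$[E_{t+1}-\Lambda]_+\le[E_t-\Lambda]_+-\varepsilon\rho\|\lambda_t\|\,1_{\{t\in\mathcal B\}}+C\|\zeta_{t+1}-\zeta_t\|_1.$$
Summing gives
$$|\mathcal B|\le\sum_{t\in\mathcal B}\|\lambda_t\|\le C(1+V)/\varepsilon=C\varepsilon T.$$
Outside $\mathcal B$ we have $\|\lambda_t\|^2\le\Lambda'$, and inside it $\|\lambda_t\|^2\le B\|\lambda_t\|/\varepsilon$. Hence $H\le CT$. Going back to the last round outside $\mathcal B$ and using (5) gives $\|\lambda_{T+1}\|\le C+C\varepsilon|\mathcal B|\le C\varepsilon^2T$.

Let $F_t=\min\{\|\lambda_t\|^2,\Lambda'\}$. Then
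$$-\lambda_t^\top g_t(x_t)\le\frac N{2\varepsilon}(F_t-F_{t+1})+C\varepsilon+C\|\lambda_t\|\,1_{\{t\in\mathcal B\}}.$$
Outside $\mathcal B$ this follows from (9), and inside it from $|F_{t+1}-F_t|\le C\varepsilon$. Multiply by $\zeta_{i,t}$ and sum. Summation by parts gives $\sum_t\zeta_{i,t}(F_t-F_{t+1})\le C(1+V)$, which completes (15).

**Case 2: $\varepsilon^4T=1+P$ and $\alpha=c\varepsilon^3$.** The second bound in (15) follows from $\|\lambda_{T+1}\|\le B/\varepsilon$. Until $c\le1$ is fixed in Step 3, all constants are independent of it.

*Step 1: the multiplier tracks a penalty.* Put $d_t=\varepsilon\lambda_t-h_t$. By (7),
$$d_{t+1}=(1-\varepsilon^2)d_t-(h_{t+1}-h_t)+\varepsilon\nu_t,\qquad d_1=-h_1.$$
With $h_0=\mathbf 0$, define
$$\omega_t:=\min\Big\{2B,\ \sum_{s=1}^t(1-\varepsilon^2)^{t-s}\|h_s-h_{s-1}\|\Big\}.$$
Since $\nu_t\ge\mathbf 0$ and $\|d_t\|\le2B$, we always have $d_t^k\ge-\omega_t$.

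Suppose that $\lambda_t^k>C_0\varepsilon$, and let $s<t$ be the last time with $\lambda_s^k\le C_0\varepsilon$. By Lemma 1, $\nu_s^k=\dots=\nu_{t-1}^k=0$. Also, $-\varepsilon d_s^k=\lambda_{s+1}^k-\lambda_s^k>0$. Iterating the recursion from time $s$ gives $d_t^k\le\omega_t$.

Put $y_t=[h_t]_+$. Treating the coordinates with $\lambda_t^k>C_0\varepsilon$ and the others separately, we obtain
$$\|\varepsilon\lambda_t-y_t\|\le C(\omega_t+\varepsilon^2),\qquad-\lambda_t^\top h_t\le C(\omega_t^2/\varepsilon+\varepsilon). \tag{17}$$
The second bound uses $-\lambda_t^kh_t^k=\lambda_t^k(d_t^k-\varepsilon\lambda_t^k)\le\omega_t^2/(4\varepsilon)$ on the former coordinates.

By (5), $\|h_{t+1}-h_t\|\le v_t+C\alpha(1+\|\lambda_t\|)$. Split the sum defining $\omega_t$ accordingly, and use $\min\{2B,s+s'\}^2\le4Bs+2s'^2$ for $s,s'\ge0$. Young's convolution inequality then gives
$$\sum_t\omega_t^2\le\frac{C(1+P)}{\varepsilon^2}+\frac{C\alpha^2}{\varepsilon^4}(T+H)\le C\varepsilon^2(T+c^2H). \tag{18}$$

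*Step 2: the penalty decreases for any weights.* The function $\Phi_t(x)=\frac12\|[g_t(x)/N]_+\|^2$ has a $C$-Lipschitz gradient on $X$. Its $i$-th gradient block at $x_t$ is $b_i/N$, where $b_i=\nabla g_{i,t}(x_{i,t})y_t$. Let $\eta=c\varepsilon^2$ and
$$x_i'=\Pi_{X_i}[x_{i,t}-\eta\zeta_{i,t}b_i].$$
By (5) and (17), $\|x_{t+1}-x'\|\le C\eta(\varepsilon+\omega_t)$.

The point $x_i'$ minimizes $\langle b_i,u-x_{i,t}\rangle+\|u-x_{i,t}\|^2/(2\eta\zeta_{i,t})$ over $u\in X_i$. Compare it with $u=x_{i,t}+s(x_i^\circ-x_{i,t})$, using the same $s\in[0,1]$ for all players. Convexity and $y_t^\top g_t(x_t)\ge0$ yield
$$\sum_i\langle b_i,x_i'-x_{i,t}\rangle\le-s\rho\|y_t\|+Cs^2/\eta.$$
Taking $s$ to be a small constant times $\eta\|y_t\|$ makes the right side at most $-\eta\|y_t\|^2/C$. Smoothness therefore gives
$$\Phi_t(x_{t+1})-\Phi_t(x_t)\le-\frac\eta C\|y_t\|^2+C\eta\|y_t\|(\varepsilon+\omega_t)+C\eta^2(\|y_t\|^2+\varepsilon^2+\omega_t^2).$$
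For small $c$, the right side is at most $-\eta\|y_t\|^2/C'+C'\eta(\varepsilon^2+\omega_t^2)$ for a constant $C'$. Since $|\Phi_{t+1}-\Phi_t|\le Cv_t$ on $X$, summing gives
$$\sum_t\|y_t\|^2\le C\varepsilon^2T/c+C\sum_t\omega_t^2. \tag{19}$$

*Step 3: closing the estimates.* Inequalities (17)–(19) imply $H\le CT/c+Cc^2H$. Fix $c$ small enough that $Cc^2\le1/2$. Then $H\le CT$ and $\sum_t(\omega_t^2+\|y_t\|^2)\le C\varepsilon^2T$. The second bound in (17) and $0<\zeta_{i,t}\le N$ complete (15). The Cauchy–Schwarz inequality gives the last claim of Remark 3. ∎

### E. Proof of Theorem 2

Let $\varepsilon T$ be the supremum of $\max\{\mathcal R_1,\mathcal R_g\}$ over the instances allowed in the theorem. We will choose absolute constants in this order: $K$ large, $\eta$ small, and $\varepsilon_0$ small. We may assume $\varepsilon\le\varepsilon_0$, since otherwise the theorem holds already. It suffices to prove
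$$1+V\le C\varepsilon^2T\quad\text{or}\quad1+P\le C\varepsilon^4T. \tag{20}$$

**The instances.** Take $X_1=[-1,1]$, $X_2=\{0\}$, $\psi_i=0$ and $f_{2,t}=0$. Write $x_t$ for player 1's decision, and let its cost be $\ell_tx$. Let
$$W_t=(\pi_t,1-\pi_t)^\top\mathbf 1^\top,\qquad\pi_t\in\{\tfrac14,\tfrac12\}.$$
The default value is $\pi_t=1/2$, and each change of $\pi_t$ adds $1$ to $V_T$. With $M_t=\mu_{1,t}+\mu_{2,t}$, player 1's price is $\pi_tM_t$.

Unless stated otherwise, $g_{2,t}=0$ and $|g_t|\le1.1$. Then
$$M_{t+1}\ge(1-\gamma\beta)M_t+\gamma g_t(x_t). \tag{21}$$
Equality holds unless player 1's dual projection is active, in which case $M_{t+1}\le\min\{M_t,4\gamma\}$.

The run is deterministic. Hence any path in $[-1,1]$ is realized by a cost sequence fixed in advance, namely
$$\ell_t=-\pi_tM_tg_t'(x_t)-(x_{t+1}-x_t)/\alpha, \tag{22}$$
provided that $|\ell_t|\le4$.

**Restrictions on the parameters.** Three instances with $V_T=P_T=0$ show that
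$$\beta\le\varepsilon,\qquad\frac1{\varepsilon T}\le\gamma\le4\varepsilon,\qquad\frac1\alpha\le\varepsilon T. \tag{23}$$

- Let $g(x)=x$, and hold $x_t$ at $A_0=\min\{1,\max\{\beta,1/(\gamma T)\}\}$. Then $M_t\le1$, so (22) is admissible. The violation is $A_0T$, so $A_0\le\varepsilon$.
- Let $g_{1,t}(x)=x+1$ and $g_{2,t}=-3$, and hold $x_t$ at $0$. Then $\gamma\le M_t\le2\gamma$ for $t\ge2$. The regret against $u=1$ is at least $\gamma(T-1)/2\ge\gamma T/4$.
- Let $g=-1$ and $\ell_t=-1$, and start at $-1$. The regret against $u=1$ is at least $\min\{T,1/\alpha\}$.

**Case 1: $\alpha\ge K^2\varepsilon^2\gamma$.** We make the price low while the constraint is violated and high while it is slack.

Let $g(x)=x$, $A=K\varepsilon\le1$ and $n=\lceil1/(\gamma A)\rceil$. In a cycle of $4n$ rounds, move $x_t$ at constant speed along $0\to A\to0\to-A\to0$. Use $\pi_t=1/4$ in the first half and $\pi_t=1/2$ in the second. The speed is $A/n\le\gamma A^2\le\alpha$.

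Let $I_t$ be $\gamma$ times the sum of the decisions before time $t$ in the current cycle. It rises from $0$ to $\gamma An\in[1,2]$ and returns to $0$. By (21) and induction, $M_t\le I_t+4\gamma$, so (22) is admissible. Since $4n\gamma\beta\le8/K$, we also have $M_t\ge I_t-O(1/K)$.

Over a cycle, $-\sum x_t(x_{t+1}-x_t)=\frac12\sum(x_{t+1}-x_t)^2\ge0$. The regret of the cycle against $u=0$ is therefore at least $-\sum\pi_tM_tx_t$. Using $2\gamma I_tx_t\le I_{t+1}^2-I_t^2$ and $\sum|x_t|\le4/\gamma$, this is at least
$$\frac1\gamma\Big[\Big(\frac12-\frac14\Big)\frac{(\gamma An)^2}2-O\Big(\gamma+\frac1K\Big)\Big]\ge\frac1{16\gamma}.$$

Run $J=\min\{\lfloor V/2\rfloor,\lfloor T/(4n)\rfloor\}$ cycles, and use zero costs afterwards. Then $J\le16\varepsilon\gamma T$. On the other hand, $T/(4n)\ge K\varepsilon\gamma T/8$ and $\varepsilon\gamma T\ge1$. For large $K$, this forces $J=\lfloor V/2\rfloor$. By (23), $1+V\le C\varepsilon\gamma T\le C\varepsilon^2T$.

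**Case 2: $\alpha<K^2\varepsilon^2\gamma$.** The player is now slow, and we displace it with a multiplier built up under a different constraint. By (23),
$$\frac1{4\varepsilon^3}\le\frac1{\gamma\varepsilon^2}\le\frac{K^2}\alpha\le K^2\varepsilon T. \tag{24}$$
Let $\eta\le K^{-2}$ and $n=\lceil\eta/(\gamma\varepsilon)\rceil$. For small $\varepsilon_0$, we have $1/\eta\le\gamma n\le2\eta/\varepsilon$. A cycle starts with $|x-\frac12|\le\alpha$ and $M\le4\gamma$, and has three phases.

| Phase | Duration | $g_t(x)$ | $\pi_t$ | $\ell_t$ |
|---|---|---|---|---|
| (a) | $n$ rounds | $x-0.1$ | $1/4$ | $0$ |
| (b) | $n$ rounds | $-x-0.1$ | $1/2$ | $0$ |
| (c) | until $x\le1/2$ | $-x-0.1$ | $1/2$ | $1$ |

The point $0$ is a common Slater point and a feasible comparator.

During (a) and (b) we have $M=O(\gamma n)$. Hence $\beta M=O(\eta)$ and $|x-\frac12|=O(\alpha\gamma n^2)=O(\eta)$, with absolute implied constants. By (21), $M$ rises by $\gamma(0.4+O(\eta))$ per round in (a). In (b) it falls by $\gamma(0.6+O(\eta))$ per round until it is at most $4\gamma$. This happens before (b) ends, and the bound then persists to the end of the cycle.

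The sums of $M_t$ over (a) and (b) are therefore $\gamma n^2(\frac15+O(\eta))$ and $\gamma n^2(\frac2{15}+O(\eta))$. The price pushes $x$ down in (a) and up in (b), so the net displacement is
$$\alpha\gamma n^2\Big(\frac12\cdot\frac2{15}-\frac14\cdot\frac15+O(\eta)\Big)=\alpha\gamma n^2\Big(\frac1{60}+O(\eta)\Big).$$
In (c), $x$ falls by between $\alpha/2$ and $\alpha$ per round. This phase thus lasts $\Theta(\gamma n^2)$ rounds, each with regret at least $1/2$, and it restores the starting conditions. Since $n\le\gamma n^2$, both the length and the regret of a cycle are $\Theta(\gamma n^2)=\Theta(\eta^2/(\gamma\varepsilon^2))$. By (24), the length is at most $T/2$ for small $\varepsilon_0$.

Schedule $J=\lfloor\min\{V/2,P/4\}\rfloor$ cycles, followed by zero costs. This respects both budgets, and no round has negative regret. If the cycles did not fit into $T$ rounds, the completed ones would fill at least $T/2$ rounds. The regret would then exceed $\varepsilon_0T$, a contradiction. Hence they fit, and (24) gives $J\le C\varepsilon^4T$ and $1\le C\varepsilon^4T$. Thus $1+\min\{V,P\}\le C\varepsilon^4T$, which implies (20). ∎

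### F. Proof of Proposition 1

For $u\in X$, define
$$S_{i,t}:=\sum_{s<t}\Big(\frac{\zeta_{i,s}}{\bar z_i}-1\Big),\qquad\phi_{i,t}:=\lambda_t^\top\big(g_i(x_{i,t})-g_i(u_i)\big).$$
Assumption 4 and (5) give
$$|S_{i,t}|\le Ct^\theta,\qquad|\phi_{i,t+1}-\phi_{i,t}|\le C\gamma_t+C\alpha_t(1+\|\lambda_t\|^2). \tag{25}$$
Now let $\theta=0$ and $u=x^\circ$, and put
$$E_t:=\sum_i\frac{\|x_{i,t}-x_i^\circ\|^2}{c\,\bar z_i}+N\|\lambda_t\|^2+2\gamma\sum_iS_{i,t}\phi_{i,t}.$$
Since $\gamma\|\lambda_t\|\le B$, we have $|E_t-N\|\lambda_t\|^2|\le C$.

Repeat the derivation of (16), dividing by $\bar z_i$ instead of $\zeta_{i,t}$. The terms involving $S$ combine into $2\gamma\sum_iS_{i,t+1}(\phi_{i,t+1}-\phi_{i,t})$. For small $c$, (25) then gives $E_{t+1}-E_t\le2\gamma(C-\rho\|\lambda_t\|)$. Hence $\|\lambda_t\|\le C$ for all $t$.

It follows that $\lambda_t^\top g(x_t)$ changes by at most $C\gamma$ per round. Summation by parts and (9) give
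$$-\sum_t\zeta_{i,t}\lambda_t^\top g(x_t)\le-\bar z_i\sum_t\lambda_t^\top g(x_t)+C(1+\gamma T)\le C\sqrt T.$$
Lemma 3 finishes the proof. ∎

### G. Proof of Theorem 3

Let $\Delta_t=\operatorname{col}\{\Delta_{i,t}\}$, with $\Delta_{i,t}$ as in Appendix C. Since $\sum\alpha_t^2<\infty$, the martingale series $\sum\alpha_t\Delta_t$ and $\sum\alpha_t\langle D\Delta_t,x_t\rangle$ converge almost surely. We work on this event. For feasible $u$ and $\mu\ge\mathbf 0$, let
$$E_t:=\sum_i\frac{\|x_{i,t}-u_i\|^2}{\bar z_i}+N\|\lambda_t-\mu\|^2,\qquad\Psi(x):=\langle DG(x),x-u\rangle+\mu^\top g(x).$$
With the notation of Appendix F, Lemma 2 and $\lambda_t^\top g(u)\le0$ give
$$\begin{aligned}E_{t+1}-E_t\le{}&-2\alpha_t\Psi(x_t)+2\alpha_t\langle D\Delta_t,x_t-u\rangle-2\alpha_t\sum_i(S_{i,t+1}-S_{i,t})\phi_{i,t}\\&+C\alpha_te_t+C\alpha_t^2(1+\|\lambda_t\|^2).\end{aligned}$$

Sum this inequality up to time $t$. By (5) and (6), $\sum_{s\le t}\alpha_se_s\le C+C\sum_{s\le t}\alpha_s^2(1+\|\lambda_s\|)$. Sum the $S$-terms by parts, using (25) and $\alpha_s-\alpha_{s+1}\le\alpha_s^2$. Since $\theta<a$, the boundary term is at most $C\|\lambda_t\|$, which is at most a constant plus $E_{t+1}/2$. We obtain
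$$\frac12E_{t+1}+2\sum_{s\le t}\alpha_s\Psi(x_s)\le C'+C'\sum_{s\le t}s^{\theta-2a}E_s,$$
where $C'$ is finite and depends on $u$, $\mu$ and the sample path. Since $\theta-2a<-1$, the discrete Gronwall inequality gives the implication
$$\Psi(x_t)\ge0\text{ for all large }t\ \Longrightarrow\ \sup_tE_t<\infty\ \text{ and }\ \sum_t\alpha_t\Psi(x_t)<\infty. \tag{26}$$

**Part i).** Suppose that $x_t\to x_\infty$. Since $\sum\alpha_t=\infty$, (26) rules out $\Psi(x_\infty)>0$ for every $(u,\mu)$. Letting $\mu$ grow shows that $x_\infty$ is feasible, and taking $\mu=\mathbf 0$ gives (13).

**Part ii).** Let $d_0$ be the midpoint of the range of the numbers $1/\bar z_i$. Then $\|D-d_0I\|=d_0\iota$, so $DG$ is strongly monotone with modulus $\kappa'=d_0(\kappa-\iota L)>0$. Thus (13) has a unique solution $x^*$. By Slater's condition, some $\lambda^*\ge\mathbf 0$ satisfies
$$\langle DG(x^*),x-x^*\rangle+\lambda^{*\top}g(x)\ge0\quad\text{for all }x\in X.$$
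For $(u,\mu)=(x^*,\lambda^*)$, we therefore have $\Psi(x)\ge\kappa'\|x-x^*\|^2$.

By (26), $\lambda_t$ is bounded and $\sum\alpha_t\|x_t-x^*\|^2<\infty$. In particular, $\|x_{t+1}-x_t\|\le C'\alpha_t$ for a finite $C'$. Whenever $\|x_t-x^*\|\ge2\eta$, the tail of this series from time $t$ is at least $\eta^3/C'$. For each $\eta>0$ this can happen only finitely often, so $x_t\to x^*$.

**Part iii).** Label the players so that $\bar z_1$ is largest and $\bar z_2$ is smallest. Put $\tau=\sqrt{L^2-\kappa^2}$. The condition $\iota>\kappa/L$ is equivalent to
$$\chi:=\tau(\bar z_1-\bar z_2)/\sqrt{\bar z_1\bar z_2}>2\kappa.$$
Choose $A>0$ with $A^2(\chi-2\kappa)>2\kappa NL^2$, and define
$$Q=\begin{pmatrix}\kappa&\tau\\-\tau&\kappa\end{pmatrix},\qquad Z=\operatorname{diag}(\bar z_1,\bar z_2),\qquad b=AZ^{-1/2}\mathbf 1.$$
A direct calculation gives
$$b^\top(sI+Q)^{-1}Zb=\frac{A^2(2s+2\kappa+\chi)}{s^2+2\kappa s+L^2}. \tag{27}$$

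*The game.* Players $i\ge3$ have $X_i=\{0\}$ and zero functions. For $i=1,2$, let $X_i=[-1,1]$, $\psi_i(x_i)=x_i$ and $g_i(x_i)=b_ix_i$. The costs are
$$f_i=\tfrac\kappa2x_i^2+(-1)^{i+1}\tau x_i(N\sigma-x_i)-\lambda^*\bar z_ib_ix_i.$$
Their dependence on $\sigma$ is truncated smoothly outside $[-2,2]$, and independent uniform signs $\xi_{i,t}$ are added to the two gradients. Then $G(x)=Qx-\lambda^*Zb$, which is $\kappa$-strongly monotone and $L$-Lipschitz. Choose $\lambda^*>0$ so small that $\lambda^*Q^{-1}Zb\in[-1,1]^2$.

*The only possible limit is $0$.* The point $\lambda^*Q^{-1}Zb$ is the unique Nash equilibrium without the coupled constraint. By (27) at $s=0$, it is infeasible. Hence the constraint is tight at every solution of (13), so any solution has the form $x=k(b_2,-b_1)^\top$. Taking $u=0$ in (13) gives
$$0\ge x^\top Z^{-1}Qx=k^2A^2(2\kappa+\chi)/(\bar z_1\bar z_2).$$
Thus $x=0$. By part i), it remains to show that $\mathcal A=\{x_t\to0\}$ has probability zero.

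*Linearization.* On $\mathcal A$, the primal projections of players 1 and 2 are eventually inactive. Also, $e_t\to0$ by (6), and $|\lambda_{t+1}-\lambda_t|\le C\alpha_t\|x_t\|$. Hence $\lambda$ varies by $o(1)$ over any late window whose stepsizes sum to between $1$ and $2$. Summing player 1's update over such a window gives $\sum_s\alpha_s(\zeta_{1,s}\lambda_s-\bar z_1\lambda^*)=o(1)$. Since $\zeta_{1,s}\to\bar z_1$, it follows that $\lambda_t\to\lambda^*$. In particular, $\nu_t=0$ eventually.

Put $y_t=(x_{1,t},x_{2,t},\lambda_t-\lambda^*)^\top$. By Lemma 1 and the geometric convergence of $\zeta_t$, on $\mathcal A$ and for all large $t$,
$$y_{t+1}=(I+\alpha_t\mathcal J)y_t-\alpha_t(\xi_{1,t},\xi_{2,t},0)^\top+O(\alpha_t^2),\qquad\mathcal J=\begin{pmatrix}-Q&-Zb\\b^\top/N&0\end{pmatrix}, \tag{28}$$
with a deterministic implied constant. By (27), the characteristic polynomial of $\mathcal J$ is
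$$s^3+2\kappa s^2+(L^2+2A^2/N)s+A^2(2\kappa+\chi)/N.$$
By the choice of $A$, the constant term exceeds the product of the two middle coefficients. The Routh–Hurwitz criterion gives an eigenvalue $s_0$ with $\operatorname{Re}s_0>0$.

*Escape.* Let $\ell$ be a left eigenvector for $s_0$. Since $b\ne0$, we have $(\ell_1,\ell_2)\ne0$. Put $R_{t,k}=\prod_{j=t}^k(1+s_0\alpha_j)^{-1}$. Telescoping gives $\sum_{k\ge t}\alpha_k|R_{t,k}|\le1/\operatorname{Re}s_0$. On $\mathcal A$ the sequence $\ell y_t$ is bounded, so solving (28) backward gives, for all large $t$,
$$\Big|\ell y_t-\sum_{k\ge t}\alpha_kR_{t,k}(\ell_1\xi_{1,k}+\ell_2\xi_{2,k})\Big|\le C\alpha_t. \tag{29}$$
The signs in this sum are independent of $y_t$. For $t\le k\le t+1/\alpha_t$, we have $\alpha_k|R_{t,k}|\ge\alpha_te^{-2|s_0|}/2$. Consequently, either the real or the imaginary part of the sum contains at least $1/(2\alpha_t)$ signs whose coefficients have modulus at least $\alpha_t/C$.

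Erdős's inequality [17] states that a sum of $n$ independent uniform signs, with real coefficients of modulus at least $h$, lies in any given interval of length $h$ with probability $O(n^{-1/2})$. Conditioning on all other signs, we see that (29) has probability $O(\sqrt{\alpha_t})$. Since (29) holds eventually on $\mathcal A$, Fatou's lemma gives $\mathbb P(\mathcal A)=0$. ∎
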